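# DATA SPHERING WITH AN ARBITRARY DISPERSION MATRIX: AN EXACT CONDITION FOR ASYMPTOTIC NORMALITY IN NORMAL SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study powers $S_n^l$ of a sample covariance matrix, including the sphering matrix $S_n^{-1/2}$, when the dimension $p<n$ and the positive definite population dispersion $\Sigma$ vary freely with $n$. For normal samples and every $l\ne0$, an explicit condition on the eigenvalues of $\Sigma$ is shown to be necessary and sufficient for the classical normal approximation to hold in total variation. For $|l|\le1$ the condition is $p^3/n\to0$, however ill-conditioned $\Sigma$ may be. For $0<|l|\le1$, $p\le\gamma n$ with $\gamma<1$, and a class of smooth transforms of normal populations, every nonzero linear functional of $S_n^l$ is within $O(n^{-1/2})$ of a nondegenerate normal law, uniformly in $\Sigma$. Neither this rate nor this range of $l$ can be improved. An application to projection pursuit is given.

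*Key words and phrases*: Sphering, matrix power, ill-conditioning, total variation, high dimension, projection pursuit.

## 1. Introduction

Before searching for nonlinear structure, as in projection pursuit (PP), one usually removes the location and dispersion of the data. The square root decomposition (SRD) does so by multiplying the centred observations by $\Sigma_n^{-1/2}$, where $\Sigma_n$ estimates the population dispersion $\Sigma$. This step matters most when the variables are numerous and nearly collinear. It is therefore desirable to have a distribution theory for SRD which does not require $\Sigma$ to be well conditioned.

Continuing the work of Li and Zhang (1998), Zhang (1998, Corollary of Theorem 2.1 and Theorem 2.2) gave sufficient conditions for $c_n(\Sigma_n^l-\Sigma^l)$ to converge weakly, and identified the limit. There the dimension is fixed, and $\Sigma$ is either fixed or tends to a positive definite matrix. In the nonsingular case his conditions can be relaxed by the delta method and the differentiation formula of Daleckii and Krein (1965). That argument alone gives no uniformity in $\Sigma$ or in the dimension.

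Later work on growing dimension is of two kinds. The first approximates the whole sample covariance matrix $S_n$. For normal samples, Jiang and Li (2015), Bubeck *et al.* (2016) and Rácz and Richey (2019) showed that $p^3/n\to0$ is the exact condition in total variation. This is the case $l=1$, in which a linear change of variables removes $\Sigma$. No such reduction is available for SRD. The square root of a standard Wishart matrix is studied by Liu (2025).

The second kind concerns statistics $\operatorname{tr}(Bf(S_n))$. Bai *et al.* (2007) treated $B$ of rank one. Koltchinskii (2021) proved a uniform central limit theorem for normal samples with bounded $\|\Sigma\|$ and effective rank $o(n)$. He requires $f$ to be smooth on the whole line, $B$ to have bounded nuclear norm, and the limiting variance to be bounded below. Hu *et al.* (2024) allow $p$ proportional to $n$, but require the nonzero eigenvalues of both $\Sigma$ and $B$ to stay away from zero and infinity.

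For powers, we remove these restrictions on $\Sigma$ and $B$. For normal samples, Theorem 2.1 replaces Zhang's sufficient conditions by a necessary and sufficient one for approximation in total variation. It covers every $l\neq0$ and every sequence of positive definite dispersion matrices of order $p<n$. Theorem 2.2 treats all linear functionals in proportional dimension for $0<|l|\le1$, and proves their nondegeneracy instead of assuming it. Its smoothness assumption on the population excludes many laws allowed by Hu *et al.* (2024), although it permits dependent components.

We measure errors relative to $\Sigma$, as Mathias (1997) did for the matrix square root. The main observation is that, for $|l|\le1$, the higher derivatives of each linear functional of a power are then bounded by its own first derivative, whatever $\Sigma$ is. We also use the method of Chatterjee (2009) and a weighted form of the signed triangle statistic of Bubeck *et al.* (2016).

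Section 2 contains the results and examples, Section 3 the application, and Section 4 all proofs.

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\|\cdot\|$ for the operator norm, and $\|\xi\|_q=(E|\xi|^q)^{1/q}$. Total variation distance is $d_{TV}$. The divided differences of a function $h$ are $h[x_0,\dots,x_r]$. The exponent $l\neq0$ is fixed and $f(t)=t^l$. Positive constants $c,C$ depend only on $l$, and on $\gamma,K$ where these occur.

## 2. Conditions for asymptotic normality of SRD

Let $x_1,\dots,x_n$ be i.i.d. $p$-vectors with covariance $\Sigma>0$, where $p<n$. Both $p$ and the population may depend on $n$. Put
$$m=n-1,\qquad S_n=\frac1m\sum_{k=1}^n(x_k-\bar x)(x_k-\bar x)^\top .$$
Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma$. In an orthonormal eigenbasis of $\Sigma$, define
$$(L_\Sigma H)_{ij}=w(\lambda_i,\lambda_j)H_{ij},\qquad w(x,y)=\sqrt{xy}\,f[x,y].$$
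The operator $L_\Sigma$ is self-adjoint and invertible. Set
$$\beta=\operatorname{sign}(l)\max(|l|-1,0),\qquad a_i=\lambda_i^\beta,\qquad M=\frac{\max_i a_i}{\min_i a_i},$$
$$\Delta_1=\Big(\sum_k a_k\Big)^2\sum_i\frac1{a_i^2},\qquad \Delta_2=\sum_k a_k^2\sum_{i,j}\frac1{(a_i+a_j)^2}.$$
Clearly $\Delta_1\ge M^2$, and Hölder's inequality gives $\Delta_1\ge p^3$. If $|l|\le1$, then $M=1$ and $\Delta_1+\Delta_2=5p^3/4$.

### 2.1 *Case of the whole matrix*

Let $U$ be the symmetric $p\times p$ random matrix with density proportional to $\exp(-|U|^2/4)$. Its entries on and above the diagonal are independent, with variances 2 and 1 respectively. For a fixed normal population, $L_\Sigma U$ is the limit $V^{(l)}$ of Zhang (1998). Consider the condition

(C21) $(\Delta_1+\Delta_2)/n\to0$.

THEOREM 2.1. *Let $l\ne0$. For any sequence of normal populations with $\Sigma>0$ and $p<n$,*
$$d_{TV}\big(\sqrt m\,(S_n^l-\Sigma^l),\,L_\Sigma U\big)\to0 \tag{2.1}$$
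*if and only if* (C21) *holds. In particular, for $0<|l|\le1$, and hence for SRD,* (2.1) *holds if and only if $p^3/n\to0$.*

*Remark* 2.1. If $\Sigma$ is singular, the centred observations lie in its range. The theorem applies on that subspace, with $p$ replaced by the rank.

For general estimators and populations there is the following counterpart in fixed dimension.

PROPOSITION 2.1. *Let $p$ be fixed, let $\Sigma>0$ vary with $n$, and let $\Sigma_n$ be symmetric random matrices. Suppose that $c_n(\Sigma^{-1/2}\Sigma_n\Sigma^{-1/2}-I)\xrightarrow{d}U_0$ and $c_n/M\to\infty$. Then $P(\Sigma_n>0)\to1$ and*
$$c_nL_\Sigma^{-1}(\Sigma_n^l-\Sigma^l)\xrightarrow{d}U_0 .$$

When $\Sigma$ has a positive definite limit, this reduces to the delta method mentioned in Section 1. That special case already contains Theorem 2.2 of Zhang (1998) and the conjecture in his Remark 2.2.

### 2.2 *Case of linear functionals*

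A single functional of $S_n^l$ remains nearly normal far beyond the threshold $p^3\asymp n$. We assume

(C22) $x_1=\mu+\Sigma^{1/2}u(g)$, where $g$ is a standard normal vector of any dimension, $u$ is of class $C^2$, $Eu(g)=0$ and $\operatorname{Cov}u(g)=I_p$. Moreover, for every unit vector $v$ and at every point,
$$K^{-1}\le|\nabla(v^\top u)|\le K,\qquad |\nabla^2(v^\top u)|\le K .$$

THEOREM 2.2. *Let $0<|l|\le1$, $0<\gamma<1$ and $K\ge1$. There exist $n_0,c,C$, depending only on these numbers, with the following property. Suppose that* (C22) *holds, $n\ge n_0$ and $p\le\gamma n$. Then for every $\Sigma>0$ and every symmetric $B\ne0$, the statistic $F=\operatorname{tr}(BS_n^l)$ satisfies*
$$c\,|L_\Sigma B|^2\le n\operatorname{Var}F\le C\,|L_\Sigma B|^2, \tag{2.2}$$
$$d_{TV}\Big(\frac{F-EF}{\sqrt{\operatorname{Var}F}},\,N(0,1)\Big)\le\frac C{\sqrt n}. \tag{2.3}$$

The next proposition shows that the rate and the range of $l$ are best possible.

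PROPOSITION 2.2. *Let the population be bivariate normal. For all large $n$ there exist $\Sigma>0$ and a symmetric $B\neq0$ such that the total variation distance from $\operatorname{tr}(BS_n^l)$ to every normal law is at least $c/\sqrt n$ if $0<|l|\le1$, and at least $c$ if $|l|>1$.*

### 2.3 *Examples*

*Example* 1. *One dominant direction.* Let $\Sigma=\operatorname{diag}(\kappa,1,\dots,1)$, with $\kappa\ge1$ and $p\ge2$. For $|l|>1$, (C21) is equivalent to $p^3+p^2\kappa^{2(|l|-1)}=o(n)$.

*Example* 2. *Decaying eigenvalues.* Let $\lambda_k=1/k$ and $p\to\infty$. For $l=2$ we have $\Delta_1\asymp p^3\log^2p$ and $\Delta_2\asymp p^4$. For $l=-2$ we have $\Delta_1\asymp p^4$ and $\Delta_2\asymp p^3\log p$. The condition is $p^4/n\to0$ in both cases, and neither term of (C21) can be omitted.

*Example* 3. *Robust estimates.* Let $\Sigma_n$ be affine equivariant, and let the population range over an elliptical location–dispersion family of fixed dimension. The law of $\Sigma^{-1/2}\Sigma_n\Sigma^{-1/2}$ does not depend on the parameters. For $0<|l|\le1$, convergence at $\Sigma=I$ therefore gives the conclusion of Proposition 2.1 along every sequence $\Sigma>0$. This covers the suitably scaled estimates in Zhang (1998, Section 2.2).

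*Example* 4. *Populations satisfying* (C22). Normal populations have $K=1$. Independent standardized components $u_j(g_j)$ qualify if $K^{-1}\le u_j'\le K$ and $|u_j''|\le K$. The standardized form of $g'+h(g'')$ also qualifies, where $g',g''$ are independent standard normal vectors and $h$ satisfies the two upper bounds in (C22) with a constant $K_0$. Here $K=(1+K_0^2)^{1/2}$.

## 3. Applications to PP

Two fixed points whose difference is $y$ are separated by $\alpha^\top S_n^{-1/2}y$ after sphering and projection on a fixed direction $\alpha$. This equals $\operatorname{tr}(BS_n^{-1/2})$ with $B=(\alpha y^\top+y\alpha^\top)/2$. Its standard error can be estimated without knowing how well $\Sigma$ is conditioned.

Let $(\hat\lambda_i,\hat e_i)$ be the eigenvalues and orthonormal eigenvectors of $S_n$, and put
$$\hat\sigma^2=\frac2n\sum_{i,j}\frac{(\hat e_i^\top B\hat e_j)^2}{(\hat\lambda_i^{1/2}+\hat\lambda_j^{1/2})^2}.$$

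THEOREM 3.1. *Suppose that the population is normal and $p/n\to0$. Along any sequences of $\Sigma>0$ and nonrandom symmetric $B\ne0$, the statistic $F=\operatorname{tr}(BS_n^{-1/2})$ satisfies $(F-EF)/\hat\sigma\xrightarrow{d}N(0,1)$. If $p^3/n\to0$, then $EF$ may be replaced by $\operatorname{tr}(B\Sigma^{-1/2})$.*

## 4. Proofs

We begin with two deterministic lemmas. For $r\ge2$ and positive $x_0,\dots,x_r$, define
$$\phi(x_0,\dots,x_r)=\frac{x_1\cdots x_{r-1}\,f[x_0,\dots,x_r]}{f[x_0,x_r]}.$$

LEMMA 4.1. *For every $r\ge2$,*
$$|\phi(x_0,\dots,x_r)|\le C^r\,\frac{\max_s x_s^\beta}{\max(x_0^\beta,x_r^\beta)}. \tag{4.1}$$
*If $|l|>1$, then $\phi(x_0,x_1,x_2)$ has the sign of $l-1$, and*
$$|\phi(x_0,x_1,x_2)|\ge\frac{c\,x_1^\beta}{x_0^\beta+x_2^\beta}-1. \tag{4.2}$$

PROOF. For $0<|l|<1$, the usual integral representation of $t^l$ gives, for $r\ge1$,
$$|f[x_0,\dots,x_r]|=\frac{|\sin\pi l|}{\pi}\int_0^\infty\frac{t^l\,dt}{\prod_{s=0}^r(x_s+t)}.$$
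Since $x_s/(x_s+t)\le1$, we get $|\phi|\le1$.

For the other cases, let $b\ge1$. By the mean value theorem for divided differences,
$$0<(t^{b+k-1})[y_0,\dots,y_k]\le\binom{b+k-1}{k}\max_s y_s^{b-1}\le b^k\max_s y_s^{b-1}.$$
Also $(t^b)[y_0,y_1]\ge\max(y_0,y_1)^{b-1}$. Writing a second divided difference as an integral of the second derivative over a simplex gives $(t^{b+1})[y_0,y_1,y_2]\ge c_b\,y_1^{b-1}$.

If $l\ge1$, repeated use of the Leibniz rule for multiplication by $t$ yields
$$x_1\cdots x_{r-1}f[x_0,\dots,x_r]=\sum_{J\subset\{1,\dots,r-1\}}(-1)^{r-1-\#J}\,(t^{l+\#J})[x_0,(x_s)_{s\in J},x_r].$$
If $l\le-1$, substituting $y_s=1/x_s$ in Lagrange's formula for divided differences yields
$$x_0\cdots x_r\,f[x_0,\dots,x_r]=(-1)^r(t^{|l|+r-1})[y_0,\dots,y_r].$$
In either case the preceding bounds, with $b=|l|$, give (4.1) and (4.2). Finally, $f[x_0,x_1,x_2]$ has the sign of $l(l-1)$, and $f[x_0,x_2]$ has the sign of $l$. ∎

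Write $\phi_{ik\cdots j}=\phi(\lambda_i,\lambda_k,\dots,\lambda_j)$. For symmetric $H$ with $I+H>0$, put
$$\Psi(H)=L_\Sigma^{-1}\big\{(\Sigma^{1/2}(I+H)\Sigma^{1/2})^l-\Sigma^l\big\}.$$

LEMMA 4.2. *For $|H|\le c$ we have $\Psi(H)=H+\sum_{r\ge2}\Psi_r(H)$, where, in an eigenbasis of $\Sigma$,*
$$\Psi_r(H)_{ij}=\sum_{k_1,\dots,k_{r-1}}\phi_{ik_1\cdots k_{r-1}j}\,H_{ik_1}H_{k_1k_2}\cdots H_{k_{r-1}j}.$$
*Moreover, $|\Psi_r(H)|\le MC^r|H|^r$ and $\|D\Psi_r(H)\|\le MC^r|H|^{r-1}$.*

PROOF. The Taylor coefficients at zero are given by the Daleckii–Krein formula, obtained by expanding the resolvent in Cauchy's integral. By (4.1), $|\phi|\le MC^r$. The bounds follow on replacing all entries by their absolute values and using submultiplicativity of $|\cdot|$. Thus the series converges on a ball whose radius depends only on $l$. Since $\Psi$ is real analytic on $|H|<1$, it equals its series for $|H|\le c$. ∎

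PROOF OF PROPOSITION 2.1. Take $H=\Sigma^{-1/2}\Sigma_n\Sigma^{-1/2}-I=O_p(1/c_n)$. Lemma 4.2 gives $c_n|\Psi(H)-H|=O_p(M/c_n)=o_p(1)$. ∎

For Theorem 2.1 we may take $\Sigma$ diagonal. Put
$$W=\Sigma^{-1/2}S_n\Sigma^{-1/2},\qquad H_n=\sqrt m(W-I),\qquad \Theta(h)=\sqrt m\,\Psi(h/\sqrt m).$$
Then $mW$ is standard Wishart with $m$ degrees of freedom, and the distance in (2.1) equals $d_{TV}(\Theta(H_n),U)$. The map $\Theta$ is a diffeomorphism from $\mathcal D=\{h:I+h/\sqrt m>0\}$ onto its image. We set $\Theta(h)=h$ outside $\mathcal D$.

Two groups of known facts will be used.

**(W)** $d_{TV}(H_n,U)\to0$ if and only if $p^3/n\to0$. Sufficiency is due to Jiang and Li (2015) and Bubeck *et al.* (2016). Rácz and Richey (2019) show that the distance has a positive limit when $p^3/n$ has a finite positive limit. Necessity follows by taking subsequences and principal submatrices.

**(G)** A scalar or vector polynomial $Q$ of bounded degree in standard normal variables satisfies $\|Q\|_4+\|DQ\|_2\le C\|Q\|_2$, with $C$ depending only on the degree. By the Paley–Zygmund inequality, a tight sequence of such scalar polynomials is bounded in $L^2$, hence uniformly integrable. For a standard normal vector $g$ and a vector field $v$ with $v,Dv\in L^2$,
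$$\|\langle g,v(g)\rangle-\operatorname{tr}Dv(g)\|_2^2\le\|v\|_2^2+\|Dv\|_2^2 . \tag{4.3}$$
See Nourdin and Peccati (2012, Chapter 2).

Write $\delta_1=\Delta_1/n$ and $\delta=(\Delta_1+\Delta_2)/n$. Define
$$R_r=m^{-(r-1)/2}\Psi_r,\qquad R=\sum_{r=2}^{24}R_r,\qquad \mathcal E(h)=\Theta(h)-h-R(h).$$
These maps and their derivatives are evaluated at $U$ unless otherwise indicated.

LEMMA 4.3. *Suppose that $p^3/n\to0$. Then*
$$\|R\|_2^2\le C\delta,\qquad \|R-R_2\|_2^2=o(\delta_1),\qquad \max_i\sum_j\|R_{ij}\|_2^2\le C\delta_1. \tag{4.4}$$
*With probability tending to one, $U\in\mathcal D$ and*
$$|\mathcal E|+|D\mathcal E|\le Cn^{-3}\sqrt{\delta_1}. \tag{4.5}$$

PROOF. Let $A=\sum_k a_k$. For $r\le24$, (4.1) gives
$$|\phi_{ik_1\cdots k_{r-1}j}|\le C\Big(1+\sum_s\frac{a_{k_s}}{a_i+a_j}\Big).$$
Hence, by Minkowski's inequality,
$$\|(R_r)_{ij}\|_2\le Cn^{-1/2}(p/\sqrt n)^{r-2}(p+A/a_j). \tag{4.6}$$
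Since $\sum_j(p+A/a_j)^2\le4\Delta_1$, the third assertion in (4.4) follows. Summing also over $i$ gives $\|R-R_2\|_2^2\le C(p^3/n)\delta_1$, which proves the second.

By (4.6), the diagonal contributes at most $C\delta_1$ to $\|R_2\|_2^2$. For $i\ne j$, the products $U_{ik}U_{kj}$, $1\le k\le p$, are orthogonal and have second moments at most 2. The off-diagonal contribution is thus at most
$$\frac2m\sum_{i,j,k}\phi_{ikj}^2\le\frac{C(p^3+\Delta_2)}n\le C\delta .$$
This proves the first assertion.

Since $E|U|^2=p(p+1)=o(n^{2/3})$, we have $|U|/\sqrt m\le n^{-1/6}$ with probability tending to one. On this event Lemma 4.2 gives $|\mathcal E|\le C\sqrt nMn^{-25/6}$ and $|D\mathcal E|\le p\|D\mathcal E\|\le CpMn^{-4}$. Now use $M\le\sqrt{n\delta_1}$. ∎

PROOF OF THEOREM 2.1. *Sufficiency.* Suppose that $\delta\to0$. Then $p^3/n\to0$, so by (W) it suffices to prove $d_{TV}(\Theta(U),U)\to0$. On $\mathcal D$ define
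$$\Lambda(h)=\exp\{-(|\Theta(h)|^2-|h|^2)/4\}\,|\det D\Theta(h)|.$$
For a Borel set $\mathcal A$, a change of variables gives
$$P(U\in\mathcal A)\ge E[\Lambda(U);\,U\in\mathcal D,\ \Theta(U)\in\mathcal A].$$
Consequently
$$d_{TV}(\Theta(U),U)\le P(U\notin\mathcal D)+E[(1-\Lambda(U))_+;\,U\in\mathcal D].$$

By (4.4) and (G), $\|R\|_2+\|DR\|_2\to0$. For any operator $J$ with $|J|\le1/2$ we have $|\log\det(I+J)-\operatorname{tr}J|\le|J|^2$. Together with (4.5), these facts give
$$\log\Lambda(U)=-\{\tfrac12\langle U,R\rangle-\operatorname{tr}DR\}+o_p(1).$$
The term in braces tends to zero in $L^2$, by (4.3) with $g=U/\sqrt2$. Thus $\Lambda(U)\to1$ in probability, as required.

*Necessity.* Assume (2.1). The case $l=1$ is (W), so let $l\ne1$.

*Step* 1: $p^3/n\to0$. The function $\eta(t)=(t^l-1)/l-(t-1)$ has the sign of $l-1$ for $t\ne1$. Examining it at $0$, $1$ and $\infty$ shows that $|\eta(t)|\ge c(t-1)^2/(t+1)$ for $t>0$. Moreover,
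$$\Theta(H_n)_{ii}-(H_n)_{ii}=\sqrt m\,\eta(S_n/\lambda_i)_{ii}.$$

Take any sequence of nonrandom diagonal matrices $G\ge0$ with $|G|=1$. Both $\langle G,\Theta(H_n)\rangle$ and $\langle G,H_n\rangle$ converge in law to $N(0,2)$. For the first this follows from (2.1), and for the second from Lyapunov's theorem for independent chi-square variables. Their difference has a fixed sign. Hence the difference of their arctangents tends to zero in $L^1$, and by tightness
$$\langle G,\Theta(H_n)-H_n\rangle=o_p(1). \tag{4.7}$$

Put $Y=S_n/\lambda_i$. Since $Y+I\le(1+\|W\|)(\Sigma/\lambda_i+I)$,
$$|\eta(Y)_{ii}|\ge c\{(Y-I)(Y+I)^{-1}(Y-I)\}_{ii}\ge\frac c{1+\|W\|}\sum_{k\ne i}\frac{\lambda_k}{\lambda_i+\lambda_k}W_{ik}^2 .$$
Here $\|W\|=O_p(1)$ because $p\le m$. Summing over $i$ and taking $G=I/\sqrt p$ in (4.7), we obtain
$$\sqrt{m/p}\,\sum_{i<k}W_{ik}^2=o_p(1).$$
By (G), the expectation $\binom p2/\sqrt{mp}$ also tends to zero. Thus $p^3/n\to0$, which finishes the proof for $|l|\le1$.

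From now on $|l|>1$. By (W), we may replace $H_n$ by $U$ in (4.7), and $d_{TV}(\Theta(U),U)\to0$.

*Step* 2: $\delta_1\to0$. Take $G_{ii}=a_i^{-1}(\sum_ja_j^{-2})^{-1/2}$. By (4.7) and Lemma 4.3,
$$\langle G,R_2\rangle/(1+\sqrt{\delta_1})=o_p(1).$$
By (G), its expectation tends to zero. But the $\phi_{iki}$ have a common sign, so (4.2) gives
$$|E\langle G,R_2\rangle|\ge m^{-1/2}\sum_{i,k}G_{ii}|\phi_{iki}|\ge c\sqrt{\delta_1}-\sqrt{p^3/m}.$$
Therefore $\delta_1\to0$.

*Step* 3: $\Delta_2/n\to0$. For $i<j<k$ put $t_{ijk}=\phi_{ikj}+\phi_{jik}+\phi_{ijk}$, and let $\tau^2=\sum_{i<j<k}t_{ijk}^2$. Triples with a repeated index contribute at most $C\Delta_1$ to $\Delta_2$. For the remaining triples, use (4.2) and the common sign. This gives
$$\Delta_2\le C(\tau^2+\Delta_1).$$
It suffices to show that $\tau^2/n\to0$. Otherwise, pass to a subsequence on which $\tau^2/n$ is bounded away from zero. On it, $\delta\le C\tau^2/n$ eventually. Define
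$$T(h)=\tau^{-1}\sum_{i<j<k}t_{ijk}\,h_{ij}h_{jk}h_{ik}.$$
Then $ET(U)=0$ and $ET(U)^2=1$. Along a further subsequence, $T(U)$ converges in law to a variable of mean zero, and $T(\Theta(U))$ has the same limit.

The coefficients of $T$ are bounded by one, so $|\nabla T(h)|\le C|h|^2$. Also $|U|+|R|=O_p(p)$, by the third bound in (4.4). Thus (4.5) gives $T(\Theta(U))-T(U+R)=o_p(1)$. Since $T(U+R)$ is a polynomial of bounded degree, (G) yields
$$ET(U+R)\to0. \tag{4.8}$$

We now expand this expectation in powers of $R$. For distinct $i,j,k$,
$$E[(R_2)_{ij}U_{ik}U_{kj}]=\phi_{ikj}/\sqrt m .$$
Moreover, $\|\nabla T(U)\|_2\le C$ by (G), and $\|R-R_2\|_2\to0$. The terms linear in $R$ therefore contribute $\tau/\sqrt m+o(1)$.

Put $\rho_{ij}=\|R_{ij}\|_2$, so that $\max\rho_{ij}\to0$. By Hölder's inequality, (G), the Cauchy–Schwarz inequality and (4.4), the terms with two or three factors from $R$ contribute at most
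$$C\Big(\sum_{i,j,k}\rho_{ij}^2\rho_{ik}^2\Big)^{1/2}\le C\sqrt{\delta_1\delta}=o(\tau/\sqrt n).$$
Hence $ET(U+R)=(1+o(1))\tau/\sqrt m$, contradicting (4.8). ∎

Theorem 2.2 requires two more lemmas. For $W>0$, let $\theta=\max(\|W\|,\|W^{-1}\|)$.

LEMMA 4.4. *Let $0<|l|\le1$ and $|L_\Sigma B|=1$. Put $S=\Sigma^{1/2}W\Sigma^{1/2}$ and $\Phi(W)=\operatorname{tr}(BS^l)$. Then*
$$c\theta^{-1}\le|L_SB|\le C\theta,\qquad c\theta^{-2}\le|\nabla\Phi|\le C\theta^2, \tag{4.9}$$
$$\|\nabla^2\Phi\|\le C\theta^3,\qquad |\nabla^2\Phi|\le C\theta^3\sqrt p. \tag{4.10}$$
*For $l=-1/2$,* (4.9) *holds with $c=C=1$.*

PROOF. Let $s=\operatorname{sign}(l)$. We have
$$w(x,y)^{-2}\asymp x^{s-2l}y^{-s}+x^{-s}y^{s-2l}.$$
For $l>0$ this follows from $f[x,y]\asymp\max(x,y)^{l-1}$. The case $l<0$ follows on replacing $(x,y,l)$ by $(1/x,1/y,-l)$, which leaves $w^2$ unchanged. Thus $L_S^{-2}$, acting on all $p\times p$ matrices, lies between constant multiples of
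$$\mathcal K_S=S^{s-2l}\otimes S^{-s}+S^{-s}\otimes S^{s-2l}.$$
Now $\theta^{-1}\Sigma\le S\le\theta\Sigma$ and $|s-2l|\le1$. By the Löwner–Heinz theorem (Bhatia (1997), Chapter V), powers with exponent in $[0,1]$ preserve the matrix order, and those with exponent in $[-1,0]$ reverse it. Hence $\theta^{-2}\mathcal K_\Sigma\le\mathcal K_S\le\theta^2\mathcal K_\Sigma$. Inverting gives the first part of (4.9). For $l=-1/2$, use instead the exact identity
$$L_S^{-2}=S\otimes I+2S^{1/2}\otimes S^{1/2}+I\otimes S.$$

Put $O=S^{-1/2}\Sigma^{1/2}$ and $G=L_SB$, and let $\Psi^S$ be the map $\Psi$ formed from $S$. Then
$$\Phi(W+H)=\Phi(W)+\langle G,\Psi^S(OHO^\top)\rangle .$$
Since $O^\top O=W^{-1}$, the map $H\mapsto OHO^\top$ and its inverse have norm at most $\theta$. This proves the second part of (4.9).

In an eigenbasis of $S$, the Hessian of $\langle G,\Psi^S\rangle$ at zero is twice the symmetrization of the bilinear form
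$$(H,H')\mapsto\sum_{i,j,k}G_{ij}\phi_{ikj}H_{ik}H'_{kj}.$$
Here $\phi$ is evaluated at the eigenvalues of $S$, and $|\phi_{ikj}|\le C$ by (4.1). The form has operator norm at most $C|G|$. Its Hilbert–Schmidt norm is at most $(\sum G_{ij}^2\phi_{ikj}^2)^{1/2}\le C\sqrt p\,|G|$. This gives (4.10). ∎

Under (C22), put $Z=(u(g_1),\dots,u(g_n))$ and $\Pi=I_n-\mathbf 1\mathbf 1^\top/n$. Then
$$W=\Sigma^{-1/2}S_n\Sigma^{-1/2}=Z\Pi Z^\top/m.$$

LEMMA 4.5. *Assume* (C22) *and $p\le\gamma n$. For each fixed $q$, $E\theta^q\le C_q$ for $n\ge n_0(q,\gamma,K)$.*

PROOF. We use a standard net argument. For unit vectors $v,v'$, the variable $v^\top Zv'$ is a centred $K$-Lipschitz function of $(g_1,\dots,g_n)$. Gaussian concentration and $1/4$-nets give
$$P(\|Z\|>r\sqrt n)\le9^{2n}e^{-r^2n/(8K^2)}\le e^{-cr^2n}\qquad(r\ge C).$$

Next let $h=v^\top u$ and $\xi=\nabla h/|\nabla h|^2$. Then $|\xi|\le K$ and $|D\xi|\le K^3$. For bounded smooth $\zeta$ with bounded derivative, integration by parts and (4.3) give
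$$|E\zeta'(h)|=|E[\zeta(h)(\langle g,\xi\rangle-\operatorname{tr}D\xi)]|\le C\sup|\zeta|.$$
Thus $h(g)$ has a density bounded by $C$, and $Z^\top v$ has a density bounded by $C^n$.

For $0<\varepsilon<1$, the set $\{y:|\Pi y|\le2\varepsilon\sqrt n,\ |y|\le r\sqrt n\}$ has volume at most $C^nr\varepsilon^{n-1}$. The unit sphere has an $(\varepsilon/r)$-net with at most $(3r/\varepsilon)^p$ points. It follows that
$$P\Big(\min_{|v|=1}|\Pi Z^\top v|\le\varepsilon\sqrt n\Big)\le C^nr^{p+1}\varepsilon^{n-1-p}+e^{-cr^2n}.$$
Take $r=\varepsilon^{-(1-\gamma)/4}$. For $n\ge2/(1-\gamma)$ and $\varepsilon\le c$, the right side is at most $\varepsilon^{cn}$. Consequently $P(\theta>t)\le t^{-cn}$ for $t\ge C$, and integration finishes the proof. ∎

PROOF OF THEOREM 2.2. Normalize $|L_\Sigma B|=1$. Regard $F$ as a function of $\mathbf g=(g_1,\dots,g_n)$, and write $F_0(Z)=\Phi(Z\Pi Z^\top/m)$.

For fixed $n,\Sigma,B$, these functions and their first two derivatives are bounded by multiples of a fixed power of $\theta$. Multiply by smooth cutoffs of $(\operatorname{tr}W+\operatorname{tr}W^{-1})/j$ and let $j\to\infty$. By Lemma 4.5 and dominated convergence, $F$ has two Gaussian Sobolev derivatives in $L^4$, and $\nabla F_0(Z)$ has one, provided $n_0$ is large. This justifies the Gaussian inequalities below.

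Put $G=\nabla\Phi(W)$ and $JY=(Y\Pi Z^\top+Z\Pi Y^\top)/m$, so that $\|J\|\le2\sqrt{\theta/m}$. Differentiation gives
$$|\nabla F_0|^2=\frac4m\operatorname{tr}(GWG),\qquad \nabla^2F_0=J^*(\nabla^2\Phi)J+\frac2m\,G\otimes\Pi. \tag{4.11}$$
By Lemma 4.4,
$$\frac{c\theta^{-5}}n\le|\nabla F_0|^2\le\frac{C\theta^5}n,\qquad \|\nabla^2F_0\|\le\frac{C\theta^4}n,\qquad |\nabla^2F_0|\le\frac{C\theta^4}{\sqrt n}. \tag{4.12}$$

Let $h_k$ be the norm of the gradient of $F_0$ with respect to the $k$-th column of $Z$. By (C22) and the chain rule,
$$K^{-1}h_k\le|\nabla_{g_k}F|\le Kh_k,\qquad \nabla^2F=\mathcal J^*(\nabla^2F_0)\mathcal J+N. \tag{4.13}$$
Here $\|\mathcal J\|\le K$, and $N$ is block diagonal with blocks satisfying $|N_k|\le Kh_k$. Lemma 4.5 therefore gives $E|\nabla F|^2\asymp1/n$ and $E|\nabla^2F|^2\le C/n$.

Let $v_j$ be the variance of the component of degree $j\geq1$ in the Hermite expansion of $F$. Then
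$$\operatorname{Var}F=\sum v_j,\qquad E|\nabla F|^2=\sum jv_j,\qquad E|\nabla^2F|^2=\sum j(j-1)v_j.$$
By the Cauchy–Schwarz inequality,
$$\frac{(E|\nabla F|^2)^2}{E|\nabla F|^2+E|\nabla^2F|^2}\le\operatorname{Var}F\le E|\nabla F|^2 . \tag{4.14}$$
This proves (2.2).

Since $\theta$ and $F_0$ are invariant under permutations of the observations, for $0\le q\le8$ we have
$$E(h_k^2\theta^q)=n^{-1}E(|\nabla F_0|^2\theta^q)\le Cn^{-2}.$$
By (4.12), $|\nabla_{\mathbf g}h_k^2|\le Ch_k\theta^4/n$. The Gaussian Poincaré inequality yields
$$Eh_k^4\le(Eh_k^2)^2+Cn^{-2}E(h_k^2\theta^8)\le Cn^{-4}.$$
Let $\mathbf g',\mathbf g''$ be any two copies of $\mathbf g$, possibly dependent. Treating the two parts of the Hessian in (4.13) separately, we obtain
$$\|\nabla^2F(\mathbf g')\nabla F(\mathbf g'')\|_2\le Cn^{-3/2}+C\Big(\sum_kEh_k^4\Big)^{1/2}\le Cn^{-3/2}. \tag{4.15}$$

Now let $\tilde{\mathbf g}$ be an independent copy of $\mathbf g$, and set
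$$\mathcal T=\int_0^1E\big[\langle\nabla F(\mathbf g),\nabla F(s\mathbf g+\sqrt{1-s^2}\,\tilde{\mathbf g})\rangle\mid\mathbf g\big]\,ds .$$
The left side of (2.3) is at most $2(\operatorname{Var}\mathcal T)^{1/2}/\operatorname{Var}F$; see Chatterjee (2009) or Nourdin and Peccati (2012, Theorem 5.1.3). Differentiating $\mathcal T$ produces two terms of the form (4.15). The inequalities of Poincaré, Jensen and Minkowski give
$$(\operatorname{Var}\mathcal T)^{1/2}\le\|\nabla\mathcal T\|_2\le Cn^{-3/2}.$$
Together with (2.2), this proves (2.3). ∎

PROOF OF PROPOSITION 2.2. Take $\Sigma$ diagonal with $M\le\sqrt n$, and a symmetric $G$ with $|G|=1$. Then $Y=\langle G,\Theta(H_n)\rangle$ is a nonconstant affine function of $\operatorname{tr}(BS_n^l)$, where $B=L_\Sigma^{-1}G$. Put $q(h)=\langle G,\Psi_2(h)\rangle$. By Lemma 4.2, outside an event of probability $O(1/n)$,
$$Y=\langle G,H_n\rangle+m^{-1/2}q(H_n)+O(M|H_n|^3/n).$$

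The Wishart characteristic function gives
$$Ee^{\mathrm i\operatorname{tr}(XH_n)}=\exp\Big\{-\operatorname{tr}X^2-\frac{4\mathrm i}{3\sqrt m}\operatorname{tr}X^3+O(1/n)\Big\},$$
uniformly on bounded sets of complex symmetric $X$. The expansion may therefore be differentiated twice, which yields, for $t=1,2$,
$$E[q(H_n)e^{\mathrm it\langle G,H_n\rangle}]=e^{-t^2}\{Eq(U)-4t^2q(G)\}+O(M/\sqrt n).$$
Writing $\Gamma(G)=\operatorname{tr}G^3+3\langle G,\Psi_2(G)\rangle$, we obtain
$$\psi(t):=Ee^{\mathrm itY}=e^{-t^2}\Big[1+\frac{\mathrm i}{\sqrt m}\Big\{tEq(U)-\frac43t^3\Gamma(G)\Big\}\Big]+O(M^2/n).$$
Hence
$$\operatorname{Im}\{\psi(2)\psi(-1)^2\}=-8e^{-6}\Gamma(G)/\sqrt m+O(M^2/n).$$
For a normal law the left side vanishes. The distance from $Y$ to every normal law is thus at least $c|\Gamma(G)|/\sqrt n-CM^2/n$.

The coefficient of $G_{11}G_{12}^2$ in the cubic form $\Gamma$ is $3(1+\phi_{121}+2\phi_{112})$. By equivalence of norms, $\max_{|G|=1}|\Gamma(G)|$ is at least a constant times its absolute value.

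At $\Sigma=I$ the coefficient is $3(3l-1)/2$, which is nonzero unless $l=1/3$. For $l=1/3$ and $\Sigma=\operatorname{diag}(1,t)$, it tends to $-1$ as $t\to0$. A fixed $\Sigma$ therefore settles the case $|l|\le1$.

For $|l|>1$, choose $a_2/a_1=M=\varepsilon\sqrt n$. By Lemma 4.1, the coefficient has absolute value at least $cM$ for large $n$. The distance is then at least $c\varepsilon-C\varepsilon^2$, which is positive for a small fixed $\varepsilon$. ∎

PROOF OF THEOREM 3.1. Here $l=-1/2$ and $\hat\sigma^2=2|L_{S_n}B|^2/n$. Normalize $|L_\Sigma B|=1$, and take $u$ to be the identity. Since $p/n\to0$, we have $\theta\to1$ in probability. By the last assertion of Lemma 4.4, $n\hat\sigma^2\to2$ and $|\nabla\Phi(W)|\to1$ in probability.

In (4.11), the first part of the Hessian has Hilbert–Schmidt norm at most $C\theta^4\sqrt p/n$, and the second has norm $2|\nabla\Phi|/\sqrt m$. Lemma 4.5 provides uniform integrability, so
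$$nE|\nabla F|^2\to4,\qquad nE|\nabla^2F|^2\to4.$$
By (4.14), $\liminf n\operatorname{Var}F\ge2$. Since $F$ is even in $\mathbf g$, we have $v_1=0$, and thus $\operatorname{Var}F\le\frac12E|\nabla F|^2$. It follows that $n\operatorname{Var}F\to2$, and Theorem 2.2 gives the first assertion. The second follows from Theorem 2.1, because $\langle B,L_\Sigma U\rangle$ has the law $N(0,2)$. ∎
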